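# Interval Predictors for Systems with Unknown Memory: Reliability without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval predictor built from one trajectory of an unknown system should come with a bound on the probability that it misses the next output. Existing bounds require independent observations or a known rate of decay of the dependence. We remove this requirement in two settings. In the first, the output is an arbitrary stationary process, and the width of the interval is prescribed. We construct a predictor that misses with probability $O(n^2p\log(1/p))$, where $p$ is $1/(N+1)$ plus the miss probability of the best stable autoregressive model of order $n$ with slightly smaller width. No mixing, moment, amplitude or excitation condition is used. The bound also takes the form of a certificate that involves no unknown quantity, and a matching lower bound shows that its order is optimal, logarithm included. In the second setting, the regressors may include inputs, and the width is learned from the data. For every nonlinear system of Volterra degree $q$ driven by log-concave noise, a predictor of nearly minimal size misses with probability $O(qn^3\log N/N)$, whatever the kernels and however long the memory.

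**Keywords:** Interval prediction, Stationary processes, Volterra systems, Set membership, Finite-sample guarantees.

## 1 Introduction

Suppose that an interval predictor has been fitted to $N$ consecutive observations of a system. How likely is it to contain the very next output, if nobody knows how fast the system forgets its past?

Calafiore and Campi [5] proposed to fit the smallest interval model consistent with the data, and to attach to it a reliability label that does not depend on the true system. For $n$ regressors and i.i.d. observations, they bounded the probability of a miss by $(n+2)/(N+1)$. The i.i.d. theory has since become exact [6, 7, 10]. For dependent observations, the bound in [5] involves the $\beta$-mixing function of the process and refers to a test datum independent of the record. Recent results on conformal prediction do treat the next output, but they too are expressed through mixing coefficients or related measures of dependence [2, 19, 22]. These quantities are properties of the unknown system, and they degenerate when the system has slow modes.

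In this paper, we obtain labels in which the memory of the system does not appear. We replace the smallest consistent model by a central one that is slightly larger, and prove two main results.

First, for autoregressive models of prescribed width, *stationarity alone is enough*. Theorem 1 holds for every stationary process, including periodic, chaotic, long-memory and infinite-variance ones. Theorem 2 shows that no predictor of any form does better by more than an absolute constant. The overlap between consecutive regressors, which destroys independence, is what makes this result possible: with a single exogenous regressor it is false.

Second, exogenous inputs and a data-driven width are both allowed if the system has finite polynomial degree. The label in Theorem 3 depends on the system through this degree only.

Other approaches avoid mixing at a different price. Adaptive conformal inference [12] controls the frequency of misses on any sequence, but may return the whole real line. The bounds for least squares in [20, 23] assume a correctly specified model and involve system-dependent quantities. Finitely convergent adaptive algorithms [4] and online predictors for marginally stable systems [11, 21] have bounds that depend on the size of the signals or on system constants. The difficulty of removing such scale factors for general regressors is studied in [9].

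Several of our tools are classical. Counting mistakes by cutting a convex set through its centre is a standard idea in learning theory [18], and central estimates are familiar in set-membership identification [1]. The passage from a mistake count to a probability follows [16] and, for stationary data, [14]. That regressors inherit the recursion of a linear system is exploited in [11, 21]. We also use the Carbery–Wright inequality [8] and the discrete form of Pólya's factorization [15]. To our knowledge, the scale-free reliability bounds, the matching lower bound, and the use of this factorization to control stationary nonlinear processes are new.

Section 2 gives the definitions. Sections 3 and 4 treat the two settings, and the technical lemmas are in the Appendix.

## 2 Interval predictors and next-step reliability

Let $x(k)=[\varphi^T(k)\ y(k)]^T$, $k\in\mathbb Z$, be a strict-sense stationary process, with regressor $\varphi(k)\in\mathbb R^n$ and output $y(k)\in\mathbb R$. We observe $D_N=(x(1),\dots,x(N))$.

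An interval predictor model (IPM) maps each $\varphi$ to an interval. We use the class introduced in [5],

$$\mathcal I(\varphi)=\{y:\ |y-\varphi^T\theta|\le\gamma+r\|\varphi\|\},\qquad \theta\in\mathbb R^n,\quad r,\gamma\ge0. \tag{1}$$

The *size* of the model is $\mu=\gamma+\alpha r$, for a fixed $\alpha>0$. The model is *consistent* with $x(k)$ if $y(k)\in\mathcal I(\varphi(k))$. We write $\mu_N$ for the least size of a model consistent with all of $D_N$. It is the value of a linear program.

**Definition 1.** *A predictor $\hat{\mathcal I}_N$ constructed from $D_N$* misses *if $y(N+1)\notin\hat{\mathcal I}_N(\varphi(N+1))$. Its* next-step reliability *$R$ is the conditional probability that it does not miss, given $D_N$ and $\hat{\mathcal I}_N$.*

Here $x(N+1)$ is the actual continuation of the trajectory. We state our results as bounds on $\mathrm{Prob}\{\text{miss}\}$. By Markov's inequality, $\mathrm{Prob}\{\text{miss}\}\le\epsilon\delta$ implies $\mathrm{Prob}\{R\ge1-\epsilon\}\ge1-\delta$, which is the form used in [5].

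### 2.1 Predictors from recursive rules

A *rule* $\mathcal A$ assigns an IPM to every finite list of observations, including the empty list. It *misses at step $k$* if $\mathcal A(x(1),\dots,x(k-1))$ is not consistent with $x(k)$.

To turn a rule into a predictor, draw $\nu$ uniformly from $\{0,\dots,N\}$, independently of the data, and apply the rule to the last $\nu$ observations:

$$\hat{\mathcal I}_N=\mathcal A(x(N-\nu+1),\dots,x(N)). \tag{2}$$

**Lemma 1.** *Let $\mathcal C$ be a property of lists that is preserved when initial entries are deleted. Let $Z$ be the number of $k\le N+1$ such that $\mathcal A$ misses at step $k$ and $(x(1),\dots,x(k-1))$ has property $\mathcal C$. Then the predictor (2) satisfies*

$$\mathrm{Prob}\{\text{miss, and }D_N\text{ has property }\mathcal C\}\le\frac{E[Z]}{N+1}.$$

**Proof.** Given $\nu=k-1$, the event implies that the last $k-1$ observations have property $\mathcal C$ and that the model built from them misses. By stationarity, this has the same probability as the event that $k$ is counted in $Z$. Average over $k$. □

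Taking for $\mathcal C$ the property that always holds gives a bound on $\mathrm{Prob}\{\text{miss}\}$.

## 3 Reliability of IPMs for arbitrary stationary observations

In this section $\varphi(k)=[y(k-1)\cdots y(k-n)]^T$, $r=0$, and a half-width $\gamma>0$ is fixed in advance.

Time $k$ is an *outlier* for $\theta$ if $|y(k)-\varphi^T(k)\theta|>\gamma$. With $z$ denoting the backward shift, write

$$a_\theta(z)=1-\theta_1z-\dots-\theta_nz^n=\prod_{i=1}^n(1-\zeta_iz).$$

We call $\theta$ *stable* if all its poles satisfy $|\zeta_i|\le1$. Repeated poles on the unit circle are allowed.

**Definition 2.** *A list of observations is* $(\gamma,s)$-consistent *if some stable $\theta$ has at most $s$ outliers in it. The number $\epsilon_\gamma$ is zero if some $\theta\in\mathbb R^n$, stable or not, has outlier probability zero. Otherwise, $\epsilon_\gamma$ is the infimum of the outlier probability over stable $\theta$.*

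The first notion is the partial consistency of [5], restricted to stable models.

Fix an enlargement $\lambda\in(0,1]$ and define

$$M(\ell)=2.2\left[n^2\ln(48\ell)+n\ln\frac1\lambda\right],\qquad \Psi(p)=p\,M(1/p).$$

The function $\Psi$ is concave and increasing on $(0,2]$.

The *centroid rule* processes the observations in consecutive *runs*. Each run starts from $K_0=\{\theta:\|\theta\|_1\le3^n\}$. Its $\ell$-th step is as follows.

1. Predict the interval $\varphi^T\bar\theta\pm(1+\lambda)\gamma$, where $\bar\theta$ is the centroid of $K_{\ell-1}$.
2. Observe $y$ and set $K_\ell=\{\theta\in K_{\ell-1}:|y-\varphi^T\theta|\le(1+\lambda)\gamma\}$.
3. Terminate the run if $K_\ell$ has zero volume, or if the run has had more than $M(\ell)-1$ misses.

The rule uses neither $s$ nor $\epsilon_\gamma$. The main result for stationary observations is the following.

**Theorem 1.** *Let $\{y(k)\}$ be any strict-sense stationary process, and let $\hat{\mathcal I}_N$ be obtained from the centroid rule by (2). Then, for each $s\in\{0,\dots,N\}$,*

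$$\mathrm{Prob}\{\text{miss, and }D_N\text{ is }(\gamma,s)\text{-consistent}\}\le\Psi\!\left(\frac{s+1}{N+1}\right). \tag{3}$$

*Moreover,*

$$\mathrm{Prob}\{\text{miss}\}\le\Psi\!\left(\epsilon_\gamma+\frac1{N+1}\right). \tag{4}$$

**Proof.** Every miss removes a fixed fraction of the volume of $K_\ell$. The first $n$ observations of a run may remove almost all of this volume, since their amplitude is arbitrary. We show that afterwards the volume can shrink only polynomially in $\ell$, until an outlier occurs. By scaling, take $\gamma=1$.

*Step 1: runs without outliers.* Number the times of a run as $1,2,\dots$, and suppose that the following two conditions hold.

- (A) Some $\theta^*$ with $\|\theta^*\|_1<3^n$ has no outlier among the times $1,\dots,\ell$.
- (B) For some $0\le j\le n$ there is a polynomial $b(z)=\prod_{i=1}^{n-j}(1-\zeta_iz)$, with $|\zeta_i|\le1+1/\ell$, such that $|b(z)y(k)|\le\ell^j$ for $1\le k\le\ell$.

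We claim that the run is not terminated at step $\ell$. The set $K_\ell$ contains a neighbourhood of $\theta^*$, so it has positive volume. It remains to count the misses, and we may assume $\ell>n$.

Take $\theta\in K_n$ and put $\Delta=\theta-\theta^*$. Define $w(k)=\varphi^T(k)\Delta$ for $k\ge1$ and $w(k)=0$ for $k\le0$.

For $k\le n$ we have $|w(k)|\le(1+\lambda)+1\le3$. The absolute values of the coefficients of $b$ sum to at most $3^n$, so $|b(z)w(k)|\le3^{n+1}$ for these $k$. For $n<k\le\ell$, the shift structure of the regressor gives

$$|b(z)w(k)|=\Big|\sum_{i=1}^n\Delta_i\,b(z)y(k-i)\Big|\le2\cdot3^n\ell^j.$$

Thus $|b(z)w|\le3^{n+1}\ell^j$ on $\{1,\dots,\ell\}$. Inverting one factor $1-\zeta_iz$, with zero initial condition, multiplies the maximum over this range by at most $\sum_{t=0}^{\ell-1}(1+1/\ell)^t\le2\ell$. Therefore

$$|\varphi^T(k)(\theta-\theta^*)|\le3(6\ell)^n,\qquad \theta\in K_n,\quad 1\le k\le\ell. \tag{5}$$

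The right-hand side does not involve the amplitude of the data.

Let $\tau=\lambda/(3(6\ell)^n)$. By (5) and convexity of $K_0$, we have $\theta^*+\tau(K_n-\theta^*)\subseteq K_\ell$. Hence $\mathrm{vol}\,K_\ell\ge\tau^n\,\mathrm{vol}\,K_n$.

A miss at step $k$ means that $K_k$ does not contain the centroid of $K_{k-1}$. By Lemma 2 (in the Appendix), the number of misses is at most

$$n+2.2\,n\ln(1/\tau)\le M(\ell)-1.$$

The last inequality uses $n+1+2.2\,n\ln3\le2.2\,n^2\ln8$. This proves the claim.

*Step 2: counting runs.* Suppose that a stable $\theta^*$ has $S$ outliers among the times $1,\dots,T-1$. On a run containing none of them, (A) and (B) hold with $b=a_{\theta^*}$ and $j=0$. So every run terminated before time $T$ contains an outlier.

The first $T$ steps are therefore divided among $J\le S+1$ runs, of lengths $\ell_1,\dots,\ell_J$. By the termination test, a run of length $\ell$ has at most $M(\ell)$ misses. By concavity of $M$, the number of misses up to time $T$ is at most

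$$\sum_{i=1}^J M(\ell_i)\le J\,M(T/J). \tag{6}$$

For $T\le N+1$, this is at most $(N+1)\,\Psi\big((S+1)/(N+1)\big)$.

To prove (3), take the largest $T\le N+1$ for which $(x(1),\dots,x(T-1))$ is $(\gamma,s)$-consistent, and apply Lemma 1.

To prove (4), fix a stable $\theta^*$ with outlier probability $\epsilon$ and take $T=N+1$. Since $E[S]=N\epsilon$, Lemma 1 and Jensen's inequality bound the miss probability by $\Psi(\epsilon+1/(N+1))$. Now take the infimum over stable $\theta^*$.

*Step 3: unstable models without outliers.* It remains to prove (4) when $|a_\theta(z)y(k)|\le1$ almost surely for a $\theta$ that need not be stable.

Let $w$ be a complex stationary process, let $|\zeta|>1$, and suppose that $e=(1-\zeta z)w$ satisfies $|e|\le c$ almost surely. Then

$$w(k)=\zeta^{-t}w(k+t)-\sum_{i=1}^t\zeta^{-i}e(k+i).$$

By stationarity, the first term tends to zero in probability as $t\to\infty$. Hence $|w|\le c/(|\zeta|-1)$ almost surely.

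It follows that deleting from $a_\theta$ all factors with $|\zeta_i|\ge2$ keeps the residual bounded by one. The remaining polynomial is real and defines a $\theta^*$ satisfying (A). Given $\ell$, also delete the $j$ factors with $1+1/\ell<|\zeta_i|<2$. The residual is then bounded by $\ell^j$. This gives (B), after adding zero poles if necessary.

Almost surely, then, the first run is never terminated. It has at most $M(N+1)$ misses up to time $N+1$, and Lemma 1 gives (4). □

Bound (3) is a distribution-free certificate. A user who fixes $\gamma$ and $s$, and trusts the prediction only when the data are $(\gamma,s)$-consistent, is misled with a probability bounded in terms of $n,N,s,\lambda$ alone.

The enlargement can be very small: taking $\lambda=p^n$ at most doubles the term $2.2\,n^2p\ln(48/p)$ in $\Psi(p)$. The randomization in (2) can also be removed, by centring the interval at a median of the $N+1$ possible centres. If this interval misses, then so do at least half of the $N+1$ intervals, and the bounds at most double. We analyse exact centroids; for their approximation by random walks, see [3].

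### 3.1 Optimality of the bound

Theorem 1 is quadratic in the order, has a logarithm, and multiplies the outlier rate by both. The next result shows that all three features are unavoidable.

**Theorem 2.** *Let $n\ge2$, $N\ge1$ and $L>n^2$ be integers. Consider any predictor, possibly randomized, that maps $D_N$ and $\varphi(N+1)$ to an interval of length at most $3\gamma$. There is a bounded, stationary and ergodic process with $\epsilon_\gamma\le2/L$ such that*

$$\mathrm{Prob}\{\text{miss, and }D_N\text{ is }(\gamma,\lceil N/L\rceil)\text{-consistent}\}\ge\frac{n^2}{720\,L}\ln\frac{L}{n^2}.$$

**Proof.** The idea is that one very large outlier makes the output sensitive to digits of $\theta$ that earlier data have not revealed. Learning must then start again.

Take $\gamma=1$ and $J=2(N+n)$. Starting from a zero past, apply Lemma 5 (in the Appendix) $J$ times in succession. At each application, choose the neighbourhood $V\subseteq U$ so small that the finitely many strict residual inequalities of the earlier blocks hold throughout $V$.

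For each choice of $JQ$ signs, this produces a sequence of $J$ blocks of length $L$, together with one stable $\theta$. The only possible outliers of $\theta$ are the first times of the blocks. Each block has $Q$ marked times. The outputs before a marked time do not depend on its sign, while changing that sign moves the output at the marked time by more than $3$.

Repeat the sequence periodically, with a uniformly distributed phase. The resulting process is bounded, stationary and ergodic. Repetition changes only the first $n$ regressors of a period, so

$$\epsilon_\gamma\le\frac{J+n}{JL}\le\frac2L.$$

Suppose that time $N+1$ falls on a marked time in one of the last $J/2$ blocks. Then all outputs seen by the predictor lie earlier in the same period. In particular, $D_N$ is $(\gamma,\lceil N/L\rceil)$-consistent and does not depend on the current sign. The predicted interval contains at most one of the two possible outputs.

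Averaged over independent uniform signs, the probability in the statement is therefore at least

$$\frac12\cdot\frac{(J/2)Q}{JL}=\frac Q{4L}.$$

Some choice of signs attains this value, and Lemma 5 gives $Q\ge(n^2/180)\ln(L/n^2)$. □

Let $p$ denote the argument of $\Psi$, and suppose that $p\le n^{-3}$ and $p^n\le\lambda\le1/2$. For $s\ge1$, take $L=\lceil N/s\rceil$. For the class of processes with $\epsilon_\gamma\le\epsilon$, where $\epsilon\ge1/N$, take $L=\lceil2/\epsilon\rceil$. In both cases, Theorems 1 and 2 show that the best possible worst-case probability is

$$\Theta\big(n^2p\ln(1/p)\big),$$

with absolute constants. We do not prove a matching lower bound for $s=0$ or for $\epsilon\ll1/N$.

None of the three restrictions of this section can be dropped under stationarity alone. In the following examples, a long finite sequence is made stationary as in the proof of Theorem 2. We take $\gamma=1$, and $\sigma_1,\dots,\sigma_J$ are signs.

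*The width must be prescribed.* Suppose that a predictor always returns a bounded interval. Choose each output so large that the interval computed from the preceding outputs misses it with probability close to one. Thus no such predictor has a nontrivial unconditional label for all stationary processes.

*The regressor must be autoregressive.* Let $\varphi(k)=4^k$ and $y(k)=2\cdot4^k\sum_{i\le k}\sigma_i4^{-i}$. The parameter $\theta=2\sum_{i\le J}\sigma_i4^{-i}$ has all residuals at most $2/3$. Yet changing $\sigma_k$ moves $y(k)$ by $4$. For some choice of signs, intervals of length $3$ miss with probability at least $1/2-o(1)$ as $J\to\infty$.

*A model with outliers must be stable.* Let $y(0)=4$ and $\theta_0=5$. Set $\theta_k=\theta_{k-1}+2\sigma_k/y(k-1)$ and $y(k)=\theta_ky(k-1)$. By induction $\theta_k>4$, so $\theta_J$ has residuals at most $2/3$ at times $1,\dots,J$. There is at most one outlier per period, but changing $\sigma_k$ again moves $y(k)$ by $4$.

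## 4 Reliability of IPMs for nonlinear systems of finite degree

We now remove all three restrictions for a large class of systems. Recall that a random vector is log-concave if it has a log-concave density on an affine subspace.

**Definition 3.** *A stationary process $\{x(k)\}$ has* degree $q\ge1$ *if, for every $T$, the vector $(x(1),\dots,x(T))$ is a limit in distribution of vectors $F_i(\xi_i)$. Here each $\xi_i$ is log-concave, of any dimension, and each $F_i$ is a polynomial map of degree at most $q$.*

The main example is a process whose components are Volterra series

$$g_0+\sum_{j=1}^q\ \sum_{i_1,\dots,i_j}g_j(i_1,\dots,i_j)\,e(k-i_1)\cdots e(k-i_j),$$

driven by i.i.d. log-concave noise, such as Gaussian, uniform or Laplace noise. Several independent noise sources are allowed. The kernels are arbitrary, provided that the series converge in probability.

Polynomials of degree $q$ in any stationary Gaussian vector process are also included, as are their linearly filtered versions. The class thus contains Wiener–Hammerstein systems with polynomial nonlinearities, long-memory processes, and processes that are not ergodic. The regressor may contain past inputs and outputs, and need not be persistently exciting.

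We use the full model class (1). To a model of size $\mu>0$, associate the coordinates

$$u=\frac1\mu\begin{bmatrix}-\theta\\1\end{bmatrix},\qquad \rho=\frac{\alpha r}{\mu}\in[0,1].$$

Let $v=1/\mu$ denote the last entry of $u$. Conversely, every pair $(u,\rho)$ with $v>0$ and $\rho\in[0,1]$ defines a model. Consistency with $x(k)$ becomes the convex constraint

$$|u^Tx(k)|\le w_k(\rho),\qquad w_k(\rho)=1-\rho+\rho\|\varphi(k)\|/\alpha. \tag{7}$$

Fix $\lambda\in(0,1]$ and set $\kappa=(n+2)/\lambda$. After $k$ observations, the *weighted centroid rule* acts as follows.

If $\mu_k=0$, it returns the consistent model of size zero with the smallest $\|\theta\|$.

If $\mu_k>0$, let $E_k=\mathrm{span}\{x(1),\dots,x(k)\}$ and

$$K_k=\{(u,\rho)\in E_k\times[0,1]:\ v\ge0,\ |u^Tx(j)|\le w_j(\rho)\text{ for }j\le k\}.$$

The rule returns the barycentre of $K_k$ under the density proportional to $v^\kappa$.

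This barycentre is well defined. A vector orthogonal to $E_k$ with $v\ne0$ would give an exact fit, contrary to $\mu_k>0$. So projection onto $E_k$ changes neither $v$ nor the constraints. It follows that $K_k$ is a compact convex set with nonempty interior in $E_k\times\mathbb R$, and that the maximum of $v$ on $K_k$ is $1/\mu_k$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every stationary process of degree $q$.*

*(i) After $k$ observations, the weighted centroid rule returns a model that is consistent with all of them and has size at most $(1+\lambda)\mu_k$.*

*(ii) For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the number of misses in the first $T$ steps is at most*

$$\frac{Cq(n+2)^3}{\lambda}\ln\frac{2T}\delta.$$

*(iii) The predictor (2) has size at most $(1+\lambda)\mu_N$, and*

$$\mathrm{Prob}\{\text{miss}\}\le\frac{Cq(n+2)^3\ln(2N)}{\lambda\,(N+1)}.$$

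Before the proof, we point out the main difficulty. For a slow system, consecutive observations may be arbitrarily close to linearly dependent, so no condition number can be bounded. We show that the smallness of the determinants of consecutive observations is irrelevant. Only their relative variation over time matters, and this is controlled by the degree.

**Proof.** *Step 1: size.* The case $\mu_k=0$ is immediate. Otherwise, the barycentre belongs to $K_k$, which gives consistency.

Let $d\le n+2$ be the dimension of $K_k$, and put $v^*=1/\mu_k$. Contract $K_k$ by a factor $t\in(0,1]$ towards a point at which $v=v^*$. The image lies in $K_k$, so

$$t^d\int_{K_k}\big(v^*+t(v-v^*)\big)^{\kappa+1}\le\int_{K_k}v^{\kappa+1}.$$

Equality holds at $t=1$. The derivative of the left side at $t=1$ is therefore nonnegative, that is,

$$(d+\kappa+1)\int_{K_k}v^{\kappa+1}\ge(\kappa+1)\,v^*\int_{K_k}v^\kappa.$$

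The barycentre thus has $v\ge v^*(\kappa+1)/(d+\kappa+1)\ge v^*/(1+\lambda)$. This proves (i).

*Step 2: rank.* By Lemma 3 (in the Appendix), a polynomial in finitely many observations is either almost surely zero or almost surely nonzero. Applied to minors, this shows that each $\dim E_k$ is almost surely constant.

Put $E_0=\{0\}$, and let $m\le n+1$ be the first index with $\dim E_{m+1}=\dim E_m$. Then $x(1),\dots,x(m)$ are linearly independent, and $x(m+1)$ lies in their span. By stationarity and induction, every later observation lies in $E_m$.

If $m=0$, all observations vanish and there are no misses. Assume $m\ge1$. The sequences $k\mapsto u^Tx(k)$, $k\ge1$, then form a space of dimension $m$.

From a matrix with $m$ independent columns, one can select and order $m$ rows so that all leading minors are nonzero. There are finitely many selections, so one of them works for $[x(1)\cdots x(m)]$ with positive probability. By Lemma 3 it works almost surely. Call the selected components $f_1,\dots,f_m$, and put

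$$W_j(k)=\det\,[f_i(k+l-1)]_{i,l=1}^{j}. \tag{8}$$

By stationarity, almost surely $W_j(k)\ne0$ for all $j\le m$ and all $k$. In particular, $f_1,\dots,f_m$ form a basis of the above space.

*Step 3: growth.* For $T\le n+1$, claim (ii) is trivial, so assume $T\ge n+2$.

The variable $W_j(k)$ is a polynomial of degree at most $m$ in the observations, and its law does not depend on $k$. The same holds for $\|\varphi(k)\|^2$, with degree two. Apply Lemma 3 to these variables for $k\le T$, with

$$\varepsilon=\frac{\delta}{c_1(n+2)T}.$$

By a union bound, with probability at least $1-\delta$ we have, for all $j\le m$ and $k,l\le T$,

$$|W_j(k)|\le\varepsilon^{-2mq}|W_j(l)|,\qquad \|\varphi(k)\|\le\varepsilon^{-2q}\|\varphi(l)\|.$$

The second inequality also holds if $\varphi$ vanishes almost surely. It implies $w_k(\rho)\le\varepsilon^{-2q}w_l(\rho)$ for every $\rho\in[0,1]$.

On this event, Lemma 4 shows that any $(u,\rho)$ satisfying (7) for $k\le m$ also satisfies

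$$|u^Tx(k)|\le B\,w_k(\rho)\quad\text{for all }k\le T,\qquad B=(2T\varepsilon^{-8mq})^m\varepsilon^{-2q}. \tag{9}$$

*Step 4: misses.* If $\mu_m=0$, every exact fit of the first $m$ observations fits all later ones, because they lie in $E_m$. There are then at most $m$ misses.

If $\mu_m>0$, the sets $K_m\supseteq\dots\supseteq K_T$ lie in the same space. By (9), the map $(u,\rho)\mapsto(u/B,\rho)$ sends $K_m$ into $K_T$. Consequently,

$$\int_{K_T}v^\kappa\ge B^{-(\kappa+m)}\int_{K_m}v^\kappa.$$

The weight $v^\kappa$ is log-concave, and each miss after step $m$ removes the current barycentre. By Lemma 2, the number of misses is at most $m+2.2(\kappa+m)\ln B$. Since

$$\kappa+m\le\frac{2(n+2)}\lambda,\qquad \ln B=m\ln(2T)+(8m^2+2)\,q\ln\frac1\varepsilon,$$

claim (ii) follows.

Integrating this tail bound and applying Lemma 1 gives the probability bound in (iii), after enlarging $C$. The size bound follows from (i), because deleting observations cannot increase the least consistent size. □

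Neither the degree nor the enlargement can be removed from the bound. Take $\varphi\equiv0$ and

$$y(k)=(\xi_1\sin\omega k+\xi_2\cos\omega k)^q,\qquad \omega=\frac{\pi}{8N},$$

with $\xi_1,\xi_2$ independent standard Gaussian variables. With probability $1/8$, the phase of the sinusoid stays in $(0,\pi/4)$ modulo $\pi$ at the times $1,\dots,N+1$. On this event $|y(N+1)|\ge e^{q\omega}\mu_N$.

If $N\lambda\le q/3$, every model (1) of size at most $(1+\lambda)\mu_N$ therefore misses with probability at least $1/8$. So the required number of observations grows at least linearly in $q/\lambda$. Taking $\lambda=0$ shows that the minimal model of [5] has no label that tends to zero uniformly over the class, even for $q=1$. Whether the power $n^3$ in Theorem 3 can be reduced remains open.

## A Appendix

We first state two known inequalities in the form in which they are used. We then prove the growth estimate for Theorem 3 and the construction for Theorem 2.

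Grünbaum's inequality [13], in its log-concave form [17], states that a closed half-space containing the barycentre of a log-concave probability density has mass at least $1/e$.

**Lemma 2.** *Let $K_0\supseteq\dots\supseteq K_T$ be compact convex sets, and let $f$ be log-concave with $0<\int_{K_T}f\le\int_{K_0}f<\infty$. The number of indices $k$ for which $K_k$ does not contain the $f$-barycentre of $K_{k-1}$ is at most*

$$2.2\,\ln\left(\int_{K_0}f\Big/\int_{K_T}f\right).$$

**Proof.** For such an index, some closed half-space contains the barycentre and is disjoint from $K_k$. Hence $\int_{K_k}f\le(1-1/e)\int_{K_{k-1}}f$. Finally, $1/\ln(e/(e-1))<2.2$. □

The Carbery–Wright inequality [8, Theorem 8] gives an absolute constant $c_0\ge1$ with the following property. If $\xi$ is log-concave, $F$ is a polynomial of degree at most $D$, and $Y=|F(\xi)|^{1/D}$, then

$$(E[Y^2])^{1/2}\,\mathrm{Prob}\{Y\le a\}\le c_0\,a\qquad\text{for all }a>0. \tag{10}$$

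**Lemma 3.** *Let $\{x(k)\}$ have degree $q$, and let $G$ be a polynomial of degree at most $j$ in finitely many observations. Either $G=0$ almost surely, or there is a number $g>0$ such that, with $c_1=c_0+1$,*

$$\mathrm{Prob}\{\varepsilon^{jq}g\le|G|\le\varepsilon^{-jq}g\}\ge1-c_1\varepsilon\qquad\text{for all }\varepsilon\in(0,1).$$

*In the second case, $G\neq0$ almost surely.*

**Proof.** The variable $Y=|G|^{1/(jq)}$ is a limit in distribution of variables $Y_i$ that satisfy (10). Put $b_i=(E[Y_i^2])^{1/2}$. Tightness and (10) imply that the $b_i$ are bounded, so we may assume $b_i\to b$.

If $b=0$, then $Y=0$ almost surely. Otherwise, apply (10) and Chebyshev's inequality to $Y_i$, and pass to the limit by the portmanteau theorem. This gives

$$\mathrm{Prob}\{Y<\varepsilon b\}\le c_0\varepsilon,\qquad \mathrm{Prob}\{Y>b/\varepsilon\}\le\varepsilon^2.$$

Take $g=b^{jq}$. □

The next lemma is deterministic. It requires no lower bound on the determinants.

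**Lemma 4.** *Let $f_1,\dots,f_m$ be real sequences whose determinants (8) never vanish for $k\ge1$. Let $T\ge m$, and suppose that $|W_j(k)|\le H|W_j(l)|$ for all $j\le m$ and $1\le k,l\le T$. Then every $f$ in the span of $f_1,\dots,f_m$ satisfies*

$$\max_{1\le k\le T}|f(k)|\le(2TH^4)^m\max_{1\le k\le m}|f(k)|.$$

**Proof.** Put $W_0=1$ and $\mathcal L_0f=f$. For $j\ge1$, let $\mathcal L_jf(k)$ be the determinant with rows $f_1,\dots,f_j,f$ and columns $k,\dots,k+j$, divided by $W_j(k)$.

Then $\mathcal L_jf(k)$ equals $f(k+j)$ plus a linear combination of $f(k),\dots,f(k+j-1)$, and it vanishes for $f=f_1,\dots,f_j$. Since $W_j(k)\ne0$, these two properties determine $\mathcal L_j$.

Set $h_j=\mathcal L_{j-1}f_j=W_j/W_{j-1}$. We have the factorization

$$\mathcal L_jf(k)=\mathcal L_{j-1}f(k+1)-\frac{h_j(k+1)}{h_j(k)}\,\mathcal L_{j-1}f(k), \tag{11}$$

because the right side has both properties. By assumption, $|h_j(k)/h_j(l)|\le G$ for $k,l\le T$, where $G=H^2\ge1$.

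Now take $f$ in the span with $|f(1)|,\dots,|f(m)|\le1$, and write $g_j=\mathcal L_jf$. Then $g_m=0$. Induction in (11) gives $|g_j(k)|\le(2G)^j$ for $k\le m-j$.

Dividing (11) by $h_j(k+1)$ and summing yields

$$\frac{g_{j-1}(k)}{h_j(k)}=\frac{g_{j-1}(1)}{h_j(1)}+\sum_{l=1}^{k-1}\frac{g_j(l)}{h_j(l+1)}.$$

The numbers $A_j=\max_{k\le T}|g_j(k)|$ therefore satisfy $A_m=0$ and

$$A_{j-1}\le G\big((2G)^{j-1}+TA_j\big).$$

Hence $A_0\le G\sum_{j=0}^{m-1}(2TG^2)^j\le(2TG^2)^m$. □

In the last lemma, the regressor is autoregressive, as in Section 3.

**Lemma 5.** *Let $n\ge2$ and $L>n^2$. There are integers $1=t_1<\dots<t_Q<L$, with $Q\ge(n^2/180)\ln(L/n^2)$, and a nonempty open set $U$ of stable parameters with the following property.*

*Take any $\theta\in U$, any neighbourhood $V$ of $\theta$, and any past outputs $y(-n),\dots,y(-1)$. To each $\sigma\in\{-1,1\}^Q$ one can assign outputs $y(0),\dots,y(L-1)$ and a parameter $\theta'\in V$ such that:*

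*(a) $|y(t)-\varphi^T(t)\theta'|<1$ for $1\le t<L$;*

*(b) the outputs before time $t_i$ depend only on $\sigma_1,\dots,\sigma_{i-1}$, and changing $\sigma_i$ alone moves $y(t_i)$ by more than $3$.*

**Proof.** *Step 1: polynomials with separated peaks.* Let $m=\lfloor n/2\rfloor$, and define $P$ on $[0,1]$ by

$$P(\cos^2\omega)=\cos^2\omega\left(\frac{\sin m\omega}{m\sin\omega}\right)^4.$$

This multiple of the Jackson kernel is a polynomial of degree $2m-1\le n-1$. It satisfies $P(1)=1$ and, for $0\le x<1$,

$$0\le P(x)\le\min\left\{1,\ \frac{x}{m^4(1-x)^2}\right\}.$$

Put $\beta=20/m^2$, $t_1=1$ and $t_{i+1}=\lceil(1+\beta)t_i\rceil$. Let $Q$ be the number of these times that are below $L$. Since $t_{i+1}+1/\beta\le(1+\beta)(t_i+1/\beta)$, we have

$$L\le t_{Q+1}\le(1+1/\beta)e^{\beta Q}\le n^2e^{\beta Q}.$$

As $m\ge n/3$, this gives the stated bound on $Q$.

For $1\le t\le t_i$ and $j\ge1$, we have $t/t_{i+j}\le x_j$, where $x_j=(1+\beta)^{-j}$. Also $1/(1-x_j)\le1+1/(j\beta)$. Hence

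$$\sum_{j\ge1}P(t/t_{i+j})\le\frac2{m^4}\sum_{j\ge1}\left(x_j+\frac1{j^2\beta^2}\right)=\frac1{10m^2}+\frac{\pi^2}{1200}<\frac18. \tag{12}$$

*Step 2: realization by regressors.* Let $h_\theta$ be the impulse response of $1/a_\theta(z)$, and put

$$\psi_\theta(t)=[h_\theta(t-1)\cdots h_\theta(t-n)]^T.$$

Let $\theta^\circ$ have all its poles at $1$. For $t\ge1-n$, its impulse response is the polynomial $(t+1)\cdots(t+n-1)/(n-1)!$. Any $n$ consecutive shifts of this polynomial span the polynomials of degree below $n$. So there are vectors $d_i\in\mathbb R^n$ with

$$d_i^T\psi_{\theta^\circ}(t)=P(t/t_i),\qquad t\ge1.$$

*Step 3: the outputs.* Given $\theta$, the past outputs and a large number $B$, set $y(0)=B$. For $1\le t<L$, set

$$\theta^{(t)}=\theta+\frac{0.8}{B}\sum_{i:\,t_i\le t}\sigma_id_i,\qquad y(t)=\varphi^T(t)\theta^{(t)}+0.8\sum_{i:\,t_i=t}\sigma_i.$$

Take $\theta'=\theta^{(L-1)}$. The residual of $\theta'$ at time $t$ is

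$$0.8\sum_{i:\,t_i=t}\sigma_i-0.8\sum_{i\le Q:\,t_i>t}\sigma_i\,\frac{d_i^T\varphi(t)}{B}. \tag{13}$$

The outputs before $t_i$ depend only on earlier signs. Changing $\sigma_i$ moves $y(t_i)$ by

$$1.6\left|1+\frac{d_i^T\varphi(t_i)}B\right|. \tag{14}$$

As $B\to\infty$, we have $\theta'\to\theta$ and, by induction on $t$, $\varphi(t)/B\to\psi_\theta(t)$.

For $\theta=\theta^\circ$, the limit of (14) is $3.2$. The limit of (13) has absolute value at most $0.8(1+1/8)=0.9$. Indeed, the first marked time at or after $t$ contributes at most $0.8$, and (12) bounds the contribution of all later ones.

These finitely many limits are continuous in $\theta$ and do not depend on the past outputs. They therefore remain above $3$ and below $1$, respectively, on an open ball around $\theta^\circ$. Let $U$ consist of the parameters in this ball whose poles lie strictly inside the unit disc. This set is open and nonempty.

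For $\theta\in U$, a sufficiently large $B$, common to all $2^Q$ sign vectors, gives (a), (b) and $\theta'\in V$. □
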